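# Achieving Information Bounds Almost Everywhere under Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ritov and Bickel showed that a parameter with positive information, such as $\int p^2$, may have no estimator converging at a polynomial rate at every point of a model. We ask how large the set of bad points has to be. Consider densities bounded away from $0$ and $\infty$, a parameter with a bounded continuous $L_2$ derivative, and any prior under which $p$, or its centred logarithm, has a log-concave law. We show that an estimator, depending on the prior, achieves the information bound at almost every $p$, and that no estimator improves on the bound on a set of positive measure. Neither smoothness of $p$ nor a rate for estimating $p$ is needed. Under analogous boundedness and log-concavity conditions, the bound is also achieved almost everywhere for the slope in the Engle et al. model. Log-concavity is the exact threshold in Borell's scale: for every $\kappa<0$ and every prescribed rate, there is a $\kappa$-concave prior under which every estimator of $\int p^2$ misses that rate at almost every $p$.

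Running head: Information bounds almost everywhere

AMS Subject Classification: 62G20, 62G05

Key Words and Phrases: Efficient estimation, Functionals of a density, Log-concave measures, Convolution theorem.

## 1. Introduction.

Let $X_1,\dots,X_n$ be a sample from $P\in\mathbf P$, and let $\theta(P)$ be a differentiable real parameter with information bound $I^{-1}(P)$. If $\mathbf P$ is an identifiable regular parametric model, the bound is sharp in two senses.

1) Some estimator has $n^{1/2}(\hat\theta_n-\theta)\to N(0,I^{-1})$ in law.

2) No estimator does better, except on a set of Lebesgue measure zero. See Hájek (1970), Beran (1995) and van der Vaart (1998, Chapter 8).

Ritov and Bickel (1990) found difficulties with both statements in infinite dimensions. For $\int p^2$, and for the slope in the model of Engle et al. (1986), the first fails completely. On a nested union of parametric models they prove the first under regularity conditions, but note that the estimator belonging to the selected submodel is superefficient.

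Their negative results are proved by constructing priors, and statement 2) also refers to a measure. This suggests a question. If Lebesgue measure is replaced by an infinite dimensional analogue, are the bounds sharp almost everywhere? Or does every sufficiently rough prior produce the failure they found?

We take as analogues the log-concave measures. These include the Gaussian measures and the limits of uniform distributions on convex bodies. For densities bounded away from $0$ and $\infty$, and parameters with a bounded continuous derivative, we prove that 1) and 2) both hold almost everywhere, however rough the densities are.

Earlier positive results require a rate. Efficient estimation of $\int p^2$ over Hölder classes on $[0,1]$ is possible above smoothness $1/4$ and impossible below it (Bickel and Ritov, 1988; Birgé and Massart, 1995; Laurent, 1996). For general parameters, Koltchinskii and Zhilova (2021) and Koltchinskii and Li (2023) trade higher derivatives of $\theta$ against the effective dimension. The semiparametric Bernstein–von Mises theorems of Bickel and Kleijn (2012) and Castillo and Rousseau (2015) need conditions on posterior contraction and bias. These results hold at specified points or uniformly, and ours do not replace them.

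Closer to our question is the theorem of Ritov, Bickel, Gamst and Kleijn (2014) that posteriors are $n^{1/2}$ consistent almost everywhere. It assumes that a uniformly $n^{1/2}$ consistent estimator exists, which is what fails here. For superefficiency in infinite dimensions, see van der Vaart (1997).

In Section 2 we state the main theorem, construct the estimators, and treat the Engle et al. model. Section 3 proves the almost everywhere convolution theorem. In Section 4 we show that any weakening of log-concavity within Borell's scale brings back the absence of rates.

## 2. The bounds can be achieved almost everywhere.

Let $\mu$ be a probability measure on a standard Borel space. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$, $Ph$ for $\int h\,dP$, and $P_n$ for the empirical distribution. Fix $0<a\le 1\le M<\infty$ and let
$$\mathbf P=\{P \text{ with density } p:\ a\le p\le M\}.$$
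We suppose that there is a bounded continuous map $\dot\theta:\mathbf P\to L_2(\mu)$, where $\mathbf P$ has the $L_2(\mu)$ topology, such that
$$\theta(q)-\theta(p)=\int_0^1\langle\dot\theta(p+s(q-p)),\,q-p\rangle\,ds. \tag{2.1}$$
This holds for $\int\phi(p)\,d\mu$ whenever $\phi\in C^1[a,M]$, and so for $\int p^2$ and the entropy.

A probability measure $\nu$ on a separable Hilbert space is *log-concave* if
$$\nu((1-s)A+sB)\ge\nu(A)^{1-s}\nu(B)^s,\qquad 0<s<1, \tag{2.2}$$
for compact $A,B$. By inner regularity the inequality extends to Borel sets. The support of such a measure is convex. Its continuous affine images, and its normalized restrictions to closed convex sets, are log-concave. In $R^d$, (2.2) means that $\nu$ has a log-concave density on some affine subspace (Borell, 1974, 1975).

We use either of two coordinates on $\mathbf P$:
$$\text{(M)}\quad \xi=p,\qquad\qquad \text{(E)}\quad \xi=\log p-\int\log p\,d\mu .$$
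Both are bi-Lipschitz in $L_2(\mu)$. Call a prior $\Pi$ on $\mathbf P$ log-concave if the law $\nu$ of $\xi$ is log-concave in one of them. An example for (E) is $p\propto e^G$, with $G$ a Gaussian process conditioned on $\sup|G|\le c$.

Let $K$ be the support of $\nu$, $\mathbf P_0$ the corresponding submodel, and $V$ the closed linear span of $K-K$. The score in direction $v\in V$ is
$$l_p(v)=v/p\quad\text{in case (M)},\qquad l_p(v)=v-Pv\quad\text{in case (E)}.$$
The tangent space of $\mathbf P_0$ is $l_p(V)$. The efficient influence function $\tilde\psi_p$ is the projection of $\dot\theta(p)$ on $l_p(V)$ in $L_2(P)$, and the information bound in $\mathbf P_0$ is $I^{-1}(p)=P\tilde\psi_p^2$.

**Theorem 1:** *Let $\Pi$ be a log-concave prior on $\mathbf P$ and let $\theta$ satisfy (2.1).*

*a) There are estimators $\hat\theta_n$, depending on $\Pi$, such that for $\Pi$ almost every $p$,*
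$$\hat\theta_n=\theta(p)+P_n\tilde\psi_p+o_P(n^{-1/2}).$$

*b) Let $T_n$ be any estimators. For $\Pi$ almost every $p$,*
$$\limsup_n\, nE_P(T_n-\theta(p))^2\ge I^{-1}(p).$$
*Moreover, for almost every $p$ at which $n^{1/2}(T_n-\theta(p))$ converges in law, the limit is the convolution of $N(0,I^{-1}(p))$ with a probability distribution.*

To see what a) asserts, let $\mu$ be Lebesgue measure on $[0,1]$. Let $H_{m,i}$ equal $1$ on the left half and $-1$ on the right half of the $i$th dyadic interval of length $2^{-m}$, and $0$ elsewhere. Take
$$p=1+\sum_{m\ge1}\frac1{4m^2}\sum_{i=1}^{2^m}\Delta_{mi}H_{m,i},$$
with the $\Delta_{mi}$ independent and uniform on $[-1,1]$. This prior is log-concave. When $2^m\ge2n$, at least half the coefficients of level $m$ do not enter the likelihood. So every density estimator has Bayes risk $E\|\hat p-p\|^2\ge c(\log n)^{-3}$. The usual one step estimator of $\int p^2$ has bias $-\|\hat p-p\|^2$, far larger than $n^{-1/2}$. Nevertheless Theorem 1 applies.

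Informally, the bias is large but so nearly constant under the prior that it can be subtracted. Freedman (1999) computes such concentration explicitly for conjugate Gaussian priors. In the prior of Ritov and Bickel each level has a random amplitude, and the bias does not concentrate.

We first prove a result about rates. For later use we replace (M) by a more general coordinate.

(M′) The model is any Borel family of distributions, and $\xi(P)=(Pg_1,Pg_2,\dots)$, where the $g_j$ are fixed functions such that, for all $P$ in the model and all finite sums,
$$P\Big(\sum c_jg_j\Big)^2\le M\sum c_j^2. \tag{2.3}$$

Then $\xi\in\ell_2$ and $\|\xi\|^2\le M$. An orthonormal basis of $L_2(\mu)$ gives (M).

**Theorem 2:** *In case (M′) or (E), suppose $\xi$ has a log-concave law under $\Pi$, and $\theta=F(\xi)$ with $F$ Lipschitz with constant $L$. Then there are estimators $T_n$ such that*
$$\int nE_P(T_n-\theta)^2\,d\Pi\le CL^2\quad\text{for all }n,$$
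$$\limsup_n\,nE_P(T_n-\theta)^2\le CL^2\quad\text{for }\Pi\text{ almost every }P.$$
*The constant $C$ depends only on $M$ in case (M′), and only on $M/a$ in case (E).*

A Lipschitz function on a subset extends with the same constant, so we take $F$ to be defined on the whole Hilbert space. The proof needs two lemmas. Both are finite dimensional, with constants free of the dimension.

We use the inequality of Brascamp and Lieb (1976, Theorem 4.1) in the following form. Let $\nu$ be log-concave with compact support in $R^d$, let $U$ be smooth with positive definite Hessian $U''$, and let $\pi\propto e^{-U}\nu$. Then for $G\in C^1$,
$$\operatorname{Var}_\pi G\le\int\langle (U'')^{-1}\nabla G,\nabla G\rangle\,d\pi. \tag{2.4}$$
This follows from the smooth case by convolving $\nu$ with a narrow Gaussian.

**Lemma 1:** *Let $X_1,X_2,\dots$ be sampled from an exponential family $p_\xi(x)=\exp\{\langle\xi,\tau(x)\rangle-\Lambda(\xi)\}$, $\xi\in R^d$. Let $\xi$ have a compactly supported log-concave prior $\nu$, with $\Lambda''\ge\lambda\,\mathrm{Id}$ on its support for some $\lambda>0$. Let $F$ be $L$-Lipschitz, and put*
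$$f_n=E[F(\xi)\mid X_1,\dots,X_n],\qquad b_n(\xi)=E_\xi f_n-F(\xi).$$
*Then*
$$\sum_{j\ge0}2^j\int b_{2^j}^2\,d\nu\le12L^2/\lambda. \tag{2.5}$$
*Further, for $\xi$ in the support:*

*i) $\operatorname{Var}_\xi f_n\le L^2/(n\lambda)$ if the family is $N(\xi,\lambda^{-1}\mathrm{Id})$;*

*ii) $\operatorname{Var}_\xi f_n\le\rho L^2/((n-1)\lambda)$, $n\ge2$, if $p_{\xi'}\le\rho\,p_{\xi''}$ for all $\xi',\xi''$ in the support.*

**Proof:** Write $E_n$ and $\operatorname{Var}_n$ for moments given $X_1,\dots,X_n$. The posterior has the form in (2.4) with $U''=n\Lambda''$. After mollifying $F$, we obtain
$$\operatorname{Var}_nF\le L^2/(n\lambda). \tag{2.6}$$

Now let $G$ be any bounded Borel function of $\xi$, and let $G_n=E_nG$. Fix $X_1,\dots,X_n$ and put
$$v(x)=G_{n+1}(X_1,\dots,X_n,x)-G_n,\qquad u(\xi)=\int v\,dP_\xi,\qquad D=E_nv^2(X_{n+1}).$$
Then $E_nu=0$. The Cramér–Rao inequality gives
$$\langle(\Lambda'')^{-1}\nabla u,\nabla u\rangle\le P_\xi v^2-u^2.$$
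So (2.4) yields $E_nu^2\le(D-E_nu^2)/n$, that is, $E_nu^2\le D/(n+1)$. Also $D=E_n[(G-G_n)u]$. By Cauchy–Schwarz,
$$D\le\operatorname{Var}_nG/(n+1). \tag{2.7}$$
Since $ED=E\operatorname{Var}_nG-E\operatorname{Var}_{n+1}G$, it follows that $nE\operatorname{Var}_nG$ is nondecreasing in $n$.

Define operators on $L_2(\nu)$ by $A_nG(\xi)=n(G(\xi)-E_\xi G_n)$. They are self-adjoint, with quadratic forms $nE\operatorname{Var}_nG$. Hence $0\le A_n\le n$, and $A_n$ increases with $n$. Put $B_0=A_1$ and $B_i=A_{2^i}-A_{2^{i-1}}$, and let $\delta_i=\langle B_iF,F\rangle$.

Since $0\le B_i\le2^i$, we have $\|B_iF\|^2\le2^i\delta_i$. By (2.6), $\sum\delta_i\le L^2/\lambda$. In $L_2(\nu)$, therefore,
$$2^{j/2}\|b_{2^j}\|=2^{-j/2}\|A_{2^j}F\|\le\sum_{i\le j}2^{-(j-i)/2}\delta_i^{1/2}.$$
Young's convolution inequality gives (2.5), because $(1-2^{-1/2})^{-2}<12$.

In case i), $f_n$ is a function of the sample mean, with gradient $n\lambda\operatorname{Cov}_n(F,\xi)$. Apply (2.6) to $F$ and to linear functions. This shows that the gradient has norm at most $L$, and the Gaussian Poincaré inequality gives the claim.

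In case ii), the Efron–Stein inequality gives $\operatorname{Var}_\xi f_n\le nE_\xi(f_n-f_{n-1})^2$. Given the first $n-1$ observations, $p_\xi$ is at most $\rho$ times the predictive density. So (2.7) and (2.6) give
$$E_\xi(f_n-f_{n-1})^2\le\frac{\rho L^2}{\lambda n(n-1)}.\qquad\square$$

For Gaussian observations, the step (2.7) is the familiar variance conservation estimate of stochastic localization. See Chen and Eldan (2022), and Klartag and Putterman (2021) for related monotonicity results. We use it here to make the biases summable, which is what gives statements at individual $P$.

In case (M′) the likelihood does not have enough curvature for (2.4), so we borrow the estimator from a Gaussian experiment. Asymptotic equivalence is not available without smoothness (Brown and Zhang, 1998), but a comparison of second moments is enough. It rests on the Poisson variance formula of Last and Penrose (2011), and is in the spirit of the "less noisy" order for channels (Makur and Polyanskiy, 2018).

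**Lemma 2:** *Let $g=(g_1,\dots,g_d)$, let $q$ be a polynomial on $R^d$, and let $\varepsilon$ be standard normal in $R^d$. There is a statistic $T_n(X_1,\dots,X_n)$ such that, for all $P$ satisfying (2.3) and all real $c$,*
$$E_P(T_n-c)^2\le2E\{q(Pg+(M/n)^{1/2}\varepsilon)-c\}^2 .$$

**Proof:** Put $\xi=Pg$ and $\Gamma=Pgg^T\le M\,\mathrm{Id}$. Let $Y=\xi+(M/n)^{1/2}\varepsilon$, and define the polynomial $b$ by $b(\xi)=Eq(Y)$. Take $N$ Poisson with mean $n$, independent of the observations. For $u\in R^d$ let
$$J_u=\prod_{i\le N}\{1+\langle u,g(X_i)\rangle/n\},\qquad J'_u=\exp\{\langle u,Y\rangle-M|u|^2/2n\}.$$
Both have mean $e^{\langle u,\xi\rangle}$, and
$$EJ_uJ_v=e^{\langle u+v,\xi\rangle+\langle u,\Gamma v\rangle/n},\qquad EJ'_uJ'_v=e^{\langle u+v,\xi\rangle+M\langle u,v\rangle/n}.$$

Apply the differential operator $b(\partial/\partial u)$ at $u=0$. It takes $J'_u$ to $q(Y)$, and takes $J_u$ to a statistic $\hat b(X_1,\dots,X_N)$ with the same mean. Comparing coefficients in the last display gives
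$$\operatorname{Var}\hat b=\sum_{k\ge1}\frac{\langle D^kb(\xi),\Gamma^{\otimes k}D^kb(\xi)\rangle}{k!\,n^k}\le\sum_{k\ge1}\frac{M^k|D^kb(\xi)|^2}{k!\,n^k}=\operatorname{Var}q(Y),$$
where $|\cdot|$ is the Euclidean norm of a tensor.

Let $T_n=E[\hat b\mid X_1,\dots,X_n,\ N\le n]$. Since $\Pr(N\le n)\ge\frac12$, Jensen's inequality completes the proof. $\square$

**Proof of Theorem 2:** Assume $L>0$. For $n=1$, a value of $F$ on the support will do. It suffices to find, for $n=2^j$ with $j\ge1$, estimators satisfying
$$\{E_P(T_n-\theta)^2\}^{1/2}\le CLn^{-1/2}+\eta_n(\xi),\qquad\sum_j2^j\int\eta_{2^j}^2\,d\nu\le CL^2. \tag{2.8}$$
Indeed $2^j\eta_{2^j}^2\to0$ almost everywhere, and for other sample sizes we discard fewer than half the observations.

*Case (M′).* Consider the sequence $Y=\xi+(M/n)^{1/2}\varepsilon$ with independent standard normal errors. Let $\pi_d$ keep the first $d$ coordinates, and put
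$$f_{n,d}=E[F(\pi_d\xi)\mid\pi_dY],\qquad f_n=E[F(\xi)\mid Y].$$
Since $F(\pi_d\xi)\to F(\xi)$ boundedly, martingale convergence gives $f_{n,d}\to f_n$ in $L_2$ of the joint law. Lemma 1 applies to $f_{n,d}$ with $\lambda=1/M$. Letting $d\to\infty$, we see that (2.5) holds for $b_n=E_\xi f_n-F$.

For each $n$, choose $d$ so that $f_{n,d}$ is within $LM^{1/2}/n$ of $f_n$ in $L_2$. Then choose a polynomial $q_n(\pi_dY)$ equally close to $f_{n,d}$. This is possible because $\pi_dY$ has exponential moments. By Lemma 1 i),
$$\{E_\xi(q_n-F(\xi))^2\}^{1/2}\le L(M/n)^{1/2}+|E_\xi f_{n,d}-F(\xi)|+\{E_\xi(q_n-f_{n,d})^2\}^{1/2}.$$
The sum of the last two terms has $L_2(\nu)$ norm at most $\|b_n\|+2LM^{1/2}/n$. Lemma 2 now gives (2.8).

*Case (E).* Let $\pi_d$ be the conditional expectations for an increasing sequence of finite partitions generating the Borel sets. Put $p_d\propto\exp(\pi_d\xi)$, so that $a/M\le p_d\le M/a$. These densities belong to a finite dimensional exponential family, indexed by step functions of mean zero with the $L_2(\mu)$ inner product. In this family
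$$\Lambda''(v,v)=\operatorname{Var}_{p_d}v\ge(a/M)\|v\|^2 .$$
So Lemma 1 applies with $\lambda=a/M$ and $\rho=(M/a)^2$.

For every $p$ we have $\|p_d-p\|\to0$. By Bayes' formula, the posterior means of $F(\pi_d\xi)$ converge boundedly in $\mu^n$ measure to $T_n=E[\theta\mid X_1,\dots,X_n]$. Their biases and variances under $p_d$ therefore converge to those of $T_n$ under $p$. Fatou's lemma gives (2.8). $\square$

To pass from rates to efficiency we cut the model into small convex pieces. As in Section 3 of Ritov and Bickel, we then select a piece and treat it as known.

**Lemma 3:** *In case (M′) or (E), suppose $\xi$ has a log-concave law with support $K$ under $\Pi$. Let $\psi_P$ be jointly measurable, with $P\psi_P=0$ and $P\psi_P^2<\infty$. Suppose that for each $\xi_0\in K$ and $\epsilon>0$ there are a function $h$ and a closed ball $B$ of positive radius about $\xi_0$ such that, for $\xi(P)\in K\cap B$,*

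*i) $\theta(P)-Ph$ is an $\epsilon$-Lipschitz function of $\xi(P)$;*

*ii) $\operatorname{Var}_P(h-\psi_P)\le\epsilon^2$.*

*Then there are estimators with $\hat\theta_n=\theta(P)+P_n\psi_P+o_P(n^{-1/2})$ for $\Pi$ almost every $P$.*

**Proof:** Fix $\epsilon$ and cover $K$ by countably many such balls $B_i$, with functions $h_i$. The restriction of $\nu$ to $B_i$ is log-concave. Estimate $\theta-Ph_i$ by Theorem 2, add $P_nh_i$, and call the result $T_{ni}$. For almost every $P$ with $\xi(P)\in B_i$,
$$\limsup_n\,nE_P(T_{ni}-\theta-P_n\psi_P)^2\le C\epsilon^2 .$$

Let $i(P)$ be the first $i$ with $\xi(P)\in B_i$, and let $\hat\imath_n$ be its posterior mode. Since $P$ is determined by the infinite sample, martingale convergence shows that $\hat\imath_n=i(P)$ eventually, almost surely. This is the argument of Doob (1949). By Fubini's theorem,
$$d_n^\epsilon(P)=E_P\min\{1,\ n^{1/2}|T_{n\hat\imath_n}-\theta-P_n\psi_P|\}$$
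satisfies $\limsup_nd_n^\epsilon\le C^{1/2}\epsilon$ almost everywhere.

Choose $n_k\uparrow\infty$ such that
$$\Pi\Big\{\sup_{n\ge n_k}d_n^{1/k}>2C^{1/2}/k\Big\}\le2^{-k}.$$
For $n_k\le n<n_{k+1}$, use the estimator with $\epsilon=1/k$. The Borel–Cantelli lemma gives the result. $\square$

**Proof of Theorem 1 a):** We first check that $p\mapsto\tilde\psi_p$ is continuous in $L_2(\mu)$. Let $N=V^\perp$ in case (M), and $N=V+\{\text{constants}\}$ in case (E). Let $Q_p$ be the projection on $N$ in $L_2(P)$. In the two cases, respectively,
$$\tilde\psi_p=\dot\theta(p)-Q_p\dot\theta(p),\qquad\tilde\psi_p=Q_p\dot\theta(p)-P\dot\theta(p).$$

The $Q_p$ are uniformly bounded on $L_2(\mu)$. For fixed $f$, put $r=f-Q_{p_0}f$ and $w=Q_pf-Q_{p_0}f=Q_pr$. Then
$$a\|w\|^2\le Pw^2=P(rw)=\int rw(p-p_0)\,d\mu\le\|w\|\,\|r(p-p_0)\| .$$
The last factor tends to $0$ as $p\to p_0$, by dominated convergence. Continuity follows.

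Now take $h=\tilde\psi_{p_0}$. Along a segment of $K$ with direction $v$, the derivative of $\theta-Ph$ is $P[(\tilde\psi_p-h)l_p(v)]$. Its absolute value is at most $C\|\tilde\psi_p-h\|\,\|v\|$. Since $K\cap B$ is convex, both conditions of Lemma 3 hold for small $B$. $\square$

Our second example is the Engle et al. model,
$$Y=\beta W+t(Z)+\varepsilon,\qquad\varepsilon\sim N(0,\sigma^2)\text{ independent of }(W,Z).$$
Suppose that $Z\in[0,1]$ has a density $f$ with $a\le f\le M$, and that $|W|$, $|\beta|$, $|t|$ and $\sigma$ are at most $M$. Put $e=E(W|Z)$ and $m=E(Y|Z)$, and suppose $E(W-e)^2>0$. The information bound for $\beta$ is $\sigma^2/E(W-e)^2$.

**Theorem 3:** *Let $\Pi$ be a prior on this model under which $(f,fe,fm)$ has a log-concave law in $L_2[0,1]^3$. Then there are estimators such that, for $\Pi$ almost every $P$,*
$$\hat\beta_n=\beta+\frac{n^{-1}\sum_i(W_i-e(Z_i))\varepsilon_i}{E(W-e)^2}+o_P(n^{-1/2}).$$

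If $f$ is fixed, the condition is that $(e,m)$ have a log-concave law. The functions $e$ and $m$ may be dependent and arbitrarily rough.

**Proof:** Let $\{\phi_j\}$ be an orthonormal basis of $L_2[0,1]$. The functions $\phi_j(Z)$, $W\phi_j(Z)$, $Y\phi_j(Z)$ satisfy (2.3) with a larger constant, and give the coordinate $\xi=(f,u,w)=(f,fe,fm)$. The support of its law lies in the closed convex set
$$\{a\le f\le M,\ |u|\le Mf,\ |w|\le(M^2+M)f\}.$$
On this set the parameters
$$\gamma_1=Ee^2=\int u^2/f,\qquad\gamma_2=E(em)=\int uw/f$$
have the continuous gradients $(-e^2,2e,0)$ and $(-em,m,e)$.

Apply Lemma 3 with $h=2eW-e^2$ and with $h=mW+eY-em$, where $e$ and $m$ are evaluated at $\xi_0$. Condition i) follows from continuity of the gradients, and ii) from this continuity and (2.3). We obtain estimators $\hat\gamma_1,\hat\gamma_2$ whose influence functions are, almost everywhere, the centred versions of $2eW-e^2$ and $mW+eY-em$.

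Put
$$\hat\beta_n=\frac{P_n(WY)-\hat\gamma_2}{P_nW^2-\hat\gamma_1}.$$
The numerator and denominator have as influence functions the centred versions of $(W-e)(Y-m)$ and $(W-e)^2$. Since $Y-m=\beta(W-e)+\varepsilon$, the delta method gives the expansion. $\square$

## 3. The bounds can almost nowhere be improved.

The parametric proof of statement 2) uses the translation invariance of Lebesgue measure. A log-concave measure in infinite dimensions is singular with respect to most of its translates. The following consequence of (2.2) takes the place of invariance.

**Lemma 4:** *Let $\nu$ be log-concave with support $K$, and let $s_n\downarrow0$. Let $R_n$ be uniformly bounded functions on $K$ with Lipschitz constants $O(1/s_n)$. Then for every $\zeta\in K$,*
$$\int\{R_n((1-s_n)\xi+s_n\zeta)-R_n(\xi)\}\,\nu(d\xi)\to0 .$$

**Proof:** We may assume that $0\le R_n\le1$, with Lipschitz constant $C/s_n$. Let $B$ be the set of points of $K$ within $\delta$ of $\zeta$, so that $\nu(B)>0$. For $c>0$ let
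$$A=\{\xi\in K:\ R_n((1-s_n)\xi+s_n\zeta)>c+C\delta\}.$$
Then $(1-s_n)A+s_nB\subset\{R_n>c\}$. By (2.2), $\nu\{R_n>c\}\ge\nu(A)\nu(B)^{s_n}$. Integrating over $c$ gives
$$\int R_n\,d\nu\ge\nu(B)^{s_n}\Big\{\int R_n((1-s_n)\xi+s_n\zeta)\,\nu(d\xi)-C\delta\Big\}.$$
Let $n\to\infty$ and then $\delta\to0$. The same argument for $1-R_n$ gives the opposite inequality. $\square$

**Proof of Theorem 1 b):** Let $\{\zeta_j\}$ be dense in $K$. We first show that, for almost every $\xi$,
$$\{h(\zeta_j-\xi):\ h>0\text{ rational},\ j\ge1\}\ \text{ is dense in }V. \tag{3.1}$$
Apply Lemma 4 to
$$R_n(\xi)=\min\{1,\ s_n^{-1}\operatorname{dist}(\xi,(1-s_n)K+s_n\zeta_j)\}.$$
The first term of the integrand is zero, so $R_n\to0$ almost everywhere along a subsequence. For such $\xi$ there are $\xi_n\in K$ with $\xi=(1-s_n)\xi_n+s_n\zeta_j+o(s_n)$. Equivalently,
$$s_n^{-1}(1-s_n)(\xi_n-\xi)\to\xi-\zeta_j .$$
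The closed convex cone generated by $K-\xi$ thus contains both $\zeta_j-\xi$ and its negative, for every $j$. It therefore equals $V$, which proves (3.1).

Put
$$u_j=l_p(\zeta_j-\xi),\qquad U_n=n^{1/2}(T_n-\theta),\qquad S_n(u)=n^{1/2}P_nu .$$
Under the joint law of $\xi$ and the sample, pass to a subsequence along which
$$(\xi,U_n,S_n(\tilde\psi),S_n(u_1),S_n(u_2),\dots)\to(\xi,U,S,S_1,S_2,\dots)$$
in law. Here $U$ may take the values $\pm\infty$. Given $\xi$, the sequence $(S,S_1,\dots)$ is centred Gaussian, with the covariances of $(\tilde\psi,u_1,\dots)$ under $P$.

Let $\phi$ be bounded and Lipschitz on $K$, and let $\chi$ be Lipschitz with compact support on $R$. The parameter $\theta$ is Lipschitz in $\xi$. The variational distance between the laws of the sample at $\xi$ and $\xi'$ is at most $Cn^{1/2}\|\xi-\xi'\|$. Hence Lemma 4 applies to $R_n(\xi)=\phi(\xi)E_\xi\chi(U_n)$ with $s_n=hn^{-1/2}$.

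The $u_j$ are uniformly bounded. The likelihood ratio of $(1-s_n)\xi+s_n\zeta_j$ to $\xi$ therefore differs from
$$\exp\{hS_n(u_j)-h^2Pu_j^2/2\}$$
by $o_P(1)$, and both have uniformly bounded second moments. The corresponding increment of $n^{1/2}\theta$ tends to $hP(\tilde\psi u_j)$. The functions $Pu_j^2$ and $P(\tilde\psi u_j)$ are continuous in $\xi$. Passing to the limit in Lemma 4, and letting $\phi$ vary, we get
$$E\big[\chi(U-hP(\tilde\psi u_j))\,e^{hS_j-h^2Pu_j^2/2}\mid\xi\big]=E[\chi(U)\mid\xi]. \tag{3.2}$$
Outside one null set, (3.2) holds for all $j$, all rational $h>0$, and all continuous $\chi$ vanishing at infinity.

Fix such a $\xi$ which also satisfies (3.1), and write $\omega=I^{-1}(p)$. For real $z$, we can let $hu_j$ approach $z\tilde\psi$ in $L_2(P)$. Then (3.2) becomes
$$E\big[\chi(U-z\omega)\,e^{zS-z^2\omega/2}\mid\xi\big]=E[\chi(U)\mid\xi].$$
Suppose $U$ is almost surely finite given $\xi$. The identity then extends to $\chi(u)=e^{iyu}$, and by analytic continuation to complex $z$. Taking $z=i(x-y)$ gives
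$$E[e^{iy(U-S)+ixS}\mid\xi]=E[e^{iyU}\mid\xi]\,e^{y^2\omega/2}\,e^{-x^2\omega/2}.$$
So, given $\xi$, the variable $U-S$ is independent of $S\sim N(0,\omega)$.

Finally, the law of $\xi$ does not depend on $n$. Hence for Borel sets $A$ and continuous $\chi$ on $[-\infty,\infty]$,
$$E[1_A(\xi)\chi(U)]=\lim\int_AE_\xi\chi(U_n)\,d\nu$$
along the subsequence. On the set where $U_n$ converges in law, its limit is thus almost everywhere the conditional law of $U$. This proves the convolution statement.

Taking $\chi(u)=\min(u^2,k)$, using Fatou's lemma and letting $k\to\infty$, we also get
$$E[U^2\mid\xi]\le\limsup_nE_\xi U_n^2\quad\text{almost everywhere}.$$
Where the right side is finite, $U$ is finite, and the left side is at least $\omega$. $\square$

## 4. Failure of the bounds for $\kappa$-concave priors.

For $\kappa<0$, Borell (1974) calls $\nu$ *$\kappa$-concave* if
$$\nu((1-s)A+sB)\ge\{(1-s)\nu(A)^\kappa+s\nu(B)^\kappa\}^{1/\kappa}$$
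for compact sets $A,B$ of positive measure. The condition becomes stronger as $\kappa$ increases, and tends to (2.2) as $\kappa\uparrow0$.

**Theorem 4:** *Let $\theta=\int_0^1p^2$. Let $\kappa<0$, $0<\epsilon<1$, and $0<\delta_n\to0$. There are a $\kappa$-concave prior $\Pi$ on an $L_2$ compact set of densities with $|p-1|\le\epsilon$, and integers $n_k\uparrow\infty$, such that for all estimators $T_n$,*
$$P[\,|T_{n_k}-\theta(p)|\le\delta_{n_k}]\to0\qquad\text{for }\Pi\text{ almost every }p.$$

We use the Haar perturbations and the occupancy argument of Ritov and Bickel. Their infinitely many independent amplitudes are replaced by a single one.

**Proof:** Put $r=-1/\kappa$. Let $\Delta_1,\Delta_2,\dots$ be independent and uniform on $[-1,1]$. Let $R$ be independent of them, with density $r\rho^{-r-1}$ on $[1,\infty)$. The density of $(R\Delta_1,\dots,R\Delta_d)$ is proportional to
$$\max(1,|x_1|,\dots,|x_d|)^{-(d+r)} .$$
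Its power $-1/(d+r)$ is convex, and by Borell (1975) this is the condition for $\kappa$-concavity in $R^d$. The law of the whole sequence is therefore $\kappa$-concave (Borell, 1974). It remains so after conditioning on the convex set $[-2,2]^\infty$. This is the same as conditioning on $R\le2$, which we do from now on.

Relabel the variables as $\Delta_{ki}$, $1\le i\le2^{m_k}$, where $m_1=1<m_2<\cdots$ will be chosen inductively. With $c_k=\epsilon2^{-k-1}$, let
$$p=1+R\sum_kc_k\sum_i\Delta_{ki}H_{m_k,i}. \tag{4.1}$$
This is a continuous affine image of the cube. So the law $\Pi$ of $p$ is $\kappa$-concave with compact support, and $|p-1|\le\epsilon$.

Let $p^{(k)}$ be (4.1) truncated after level $k$. By orthogonality,
$$\theta=\int(p^{(k)})^2+R^2\tau_k,\qquad\tau_k=\sum_{j>k}c_j^2\Sigma_j,\qquad\Sigma_j=2^{-m_j}\sum_i\Delta_{ji}^2 .$$

Suppose $m_1,\dots,m_k$ have been chosen. Given the finitely many coefficients $R\Delta_{ji}$ with $j\le k$, the variable $R$ has a density. Hence
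$$\omega_k(\ell)=E\sup_x\Pr[\,x\le R\le x+\ell\mid p^{(k)}]\to0\quad\text{as }\ell\to0 .$$
This function does not depend on the later $m_j$. Choose $n_k>n_{k-1}$ with $\omega_k(4\delta_{n_k}/c_{k+1}^2)\le2^{-k}$. Then choose $m_{k+1}>m_k$ so large that
$$n_k^22^{-m_{k+1}}+\Pr[\Sigma_{k+1}<1/4]\le2^{-k}.$$
This is possible because $E\Delta_{ji}^2=1/3$.

Take $n=n_k$. Except with probability $n^22^{-m_{k+1}}$, the observations lie in different dyadic intervals of length $2^{-m_{k+1}}$. They then involve disjoint sets of the $\Delta_{ji}$ with $j>k$. Averaging over the signs of these variables leaves $\theta$ unchanged and turns the likelihood into $\prod_ip^{(k)}(X_i)$. Thus
$$\Pr[\,|T_n-\theta|\le\delta_n]\le n^22^{-m_{k+1}}+{\Pr}'[\,|T_n-\theta|\le\delta_n],$$
where under $\Pr'$ the sample is drawn from $p^{(k)}$.

Under $\Pr'$, and given $p^{(k)}$, the variable $R$ is independent of the sample and of the $\Sigma_j$ with $j>k$. Condition on all of these. If $\Sigma_{k+1}\ge1/4$, then $\tau_k\ge c_{k+1}^2/4$. Since $R\ge1$, the event $|T_n-\theta|\le\delta_n$ then confines $R$ to an interval of length $4\delta_n/c_{k+1}^2$. We conclude that
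$$\int P[\,|T_{n_k}-\theta|\le\delta_{n_k}]\,d\Pi\le2^{1-k}.$$
Summing over $k$ proves the theorem. $\square$

**Note:** 1) The compact convex set in Theorem 4 is also the support of a log-concave prior, the image of the uniform product measure on the cube. So "almost every" in Theorem 1 a) cannot be replaced by "every point of the support". Since point masses are log-concave, the dependence of $\hat\theta_n$ on $\Pi$ cannot be removed either.

2) Every nonempty closed convex subset of $\mathbf P$ is the support of a log-concave prior. Let $q_0,q_1,\dots$ be dense in it. Let $w_j$, $j\ge1$, be independent exponential variables with means $4^{-j}$, conditioned on $\sum w_j\le1$. Then $p=q_0+\sum w_j(q_j-q_0)$ has the required law.

3) Lemma 3 also applies with $h=\dot\theta(p_0)$ and the nonparametric influence function $\dot\theta(p)-P\dot\theta(p)$. In case (M) this argument does not use $a>0$. So on the original model $\{p\le M\}$ of Ritov and Bickel, the bound $4\operatorname{Var}_Pp(X)$ for $\int p^2$ is achieved almost everywhere for every prior that is log-concave in $p$.

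4) Selecting among the sets on which the different estimators succeed, as in Lemma 3, extends the nonparametric expansion of Note 3 to countable mixtures of log-concave priors. It does not extend to continuous mixtures. The prior of Theorem 4 is log-concave given the single real variable $R$.

5) We do not know whether Theorem 1 a) holds for priors that are log-concave in other coordinates, such as $p^{1/2}$, or whether in case (M) the upper bound on the densities can be dropped.
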